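# The Computational Price of Transpositions in Thresholding Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Thresholding Monte Carlo Tree Search, a player samples noisy leaves to decide whether a MAX/MIN tree has value at least $\theta$. Nameki, Nakamura, Komiyama and Tabata (2026) attain the asymptotically optimal sample complexity with little computation per round. We determine how far this result extends to games with transpositions, where several move sequences lead to the same position. If at most $r$ sequences reach each leaf, applying their recursion as though the game were a tree loses at most a factor $r$ in samples. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees a smaller factor, even at depth four with all leaf means equal. At depth two, the best factor is $(1+o(1))\log r$. With $n$ leaves and no bound on $r$, it has order $n/\log n$ under the randomized Exponential Time Hypothesis.

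## 1 Introduction

A standard theoretical model of Monte Carlo Tree Search (MCTS) fixes a game tree and treats playouts from its leaves as draws from bandit arms (Teraoka et al., 2014; Kaufmann and Koolen, 2017; Li et al., 2026). At error probability $\delta$, the best possible number of samples is asymptotically $T^*\log(1/\delta)$, where $T^*$ is the characteristic time of the instance (Garivier and Kaufmann, 2016). For the problem of comparing the root value with a threshold, Nameki et al. (2026) found a simple recursion for $T^*$. When the optimal allocation is unique, their algorithm attains $T^*$ in time $O(D\log K)$ per round on a tree of depth $D$ and branching factor $K$.

The positions of most games do not form a tree, and merging equal positions can save samples (Leurent and Maillard, 2020). The closest work on such games is that of Huang et al. (2017). They allow transpositions in best-action identification and give an algorithm and an information-theoretic lower bound, which do not match in general.

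It is natural to look for an efficient optimal algorithm in this setting. General optimal methods call an optimization oracle (Degenne et al., 2019), but an expensive oracle does not by itself rule out other methods. For combinatorial semi-bandits, Jourdan et al. (2021) noted the absence of hardness results for the optimal allocation, and Tzeng et al. (2023) later attained optimality in polynomial time. In the other direction, Brukhim et al. (2025) constructed a reward class for which finding the best action is statistically easy and computationally hard.

We determine the factor by which a polynomial-time algorithm must exceed $T^*\log(1/\delta)$ in thresholding with transpositions. Let $n$ be the number of leaves and $r$ the largest number of paths from the root to one leaf.

| Games | Best factor in polynomial time | Lower bound assumes |
|---|---|---|
| Depth 2 | $(1+o(1))\log r$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
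| Depth 4 or more, fixed $r$ | exactly $r$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| Depth 6 or more, unrestricted $r$ | order $n/\log n$ | randomized ETH |

With unlimited computation, the factor is $1$ in every row. The second row is our main result. Its upper bound comes from the recursion of Nameki et al. with transpositions ignored, so no polynomial amount of computation improves the worst-case guarantee of that recursion. The lower bounds in the last two rows also hold at constant $\delta$.

The underlying combinatorial problem is Minimum Monotone Satisfying Assignment (Alekhnovich et al., 2001; Dinur and Safra, 2004; Marx, 2013; Chlamtáč et al., 2023; Guruswami et al., 2026). To obtain sharp factors with equal means, we need hard instances with an exact gap, whose solutions are spread evenly over the variables. For bounded $r$, we use a multi-prover system in the style of Feige (1998), with the color symmetry used by Feige et al. (2002). For unrestricted $r$, we combine the hashing construction of Marx (2013) with a disperser, as in Umans (1999), and with cyclic shifts.

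Our construction also gives an unconditional result. On trees, Nameki et al. show that naming a good action is asymptotically no more expensive than deciding that one exists. With transpositions, the worst-case ratio between the two characteristic times is exactly $r$.

## 2 Problem Setting

A *game graph* $G$ is a finite directed acyclic graph in which every node is reachable from a root $s_0$. Each internal node is labeled MAX or MIN. We write $n$ for the number of leaves and $|G|$ for the number of nodes and arcs. The *depth* is the length of a longest path. The *multiplicity* is the largest number of paths from $s_0$ to a single leaf, so trees are the graphs of multiplicity one. Let $\mathcal G_{r,D}$ be the class of graphs with multiplicity at most $r$ and depth at most $D$.

Leaf $\ell$ gives independent Bernoulli rewards with unknown mean $\mu_\ell$. The value $V_s(\mu)$ is $\mu_s$ at a leaf. At an internal node it is the maximum or minimum of the children's values, according to the label. Put $V=V_{s_0}$.

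We fix a rational threshold $\theta\in(0,1)$. The correct answer is 'win' if $V(\mu)\ge\theta$ and 'lose' otherwise. We consider only instances with $\Delta=|V(\mu)-\theta|>0$.

An algorithm receives $G$ and a rational $\delta$, samples one leaf per round, and answers after $\tau$ rounds. It may randomize.

**Definition 2.1.** An algorithm is *$\delta$-correct* if, for every input $(G,\delta)$ and every $\mu$, it returns the correct answer with probability at least $1-\delta$. It is *efficient* if its first $t$ rounds take time polynomial in $t$ and the length of the input.

Logarithms are natural unless a base is shown. Let $d(u,v)$ be the Bernoulli Kullback–Leibler divergence, and let
$$\mathrm{kl}(\delta)=d(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}.$$
The characteristic time is defined by
$$\frac1{T^*(\mu)}=\max_w\inf_\lambda\sum_\ell w_\ell\, d(\mu_\ell,\lambda_\ell),$$
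where $w$ ranges over probability vectors and $\lambda$ over mean vectors with the opposite answer.

**Definition 2.2.** An algorithm has *ratio* $\rho$ on a class $\mathcal G$ if there is a polynomial $P$ such that
$$\mathbb E_\mu[\tau]\le\rho\,T^*(\mu)\log(1/\delta)+P(|G|,1/\Delta)$$
for all $G\in\mathcal G$, $\mu$ and $\delta$. The ratio may depend on $n$.

The remainder must be restricted, because otherwise an algorithm could spread an exponential computation over exponentially many rounds.

**Problem 2.3.** Determine $\rho^*(\mathcal G)$, the infimum of the constant ratios of efficient $\delta$-correct algorithms on $\mathcal G$. If it is infinite, determine how the ratio must grow with $n$.

## 3 Optimal Allocation

A set $B$ of leaves *refutes 'win'* if setting $B$ to $0$ and all other leaves to $1$ gives root value $0$. Equivalently, $B$ contains all leaves reached by following every child at MAX nodes and one chosen child at each MIN node. Refutations of 'lose' are defined by exchanging $0$ with $1$ and MAX with MIN. These are the proof sets of Huang et al. (2017).

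Put $d^{\rm win}(u)=d(\max\{u,\theta\},\theta)$ and $d^{\rm lose}(u)=d(\min\{u,\theta\},\theta)$. To overturn the answer $a$ of $\mu$, every leaf of some refutation of $a$ must end up on the other side of $\theta$. Hence
$$\frac1{T^*(\mu)}=F^a(\mu):=\max_w\ \min_{B\text{ refutes }a}\ \sum_{\ell\in B}w_\ell\,d^a(\mu_\ell).\tag{1}$$

Write $x(B)=\sum_{\ell\in B}x_\ell$. A *plan* for $a$ is a vector $x\in[0,1]^n$ with $x(B)\ge1$ for every refutation $B$ of $a$. Give leaf $\ell$ the cost $c_\ell=1/d^a(\mu_\ell)\in(0,\infty]$, with the convention $0\cdot\infty=0$. The substitution $w_\ell\propto c_\ell x_\ell$ in (1) gives
$$1/F^a(\mu)=\mathrm{LP}(c):=\min\{c\cdot x: x\text{ is a plan for }a\}.\tag{2}$$

For $a=$ 'win', the recursion of Nameki et al. reads
$$H_s=\begin{cases}c_s&(s\text{ is a leaf}),\\ \min_{s'}H_{s'}&(s\text{ is MAX}),\\ \sum_{s'}H_{s'}&(s\text{ is MIN}),\end{cases}\tag{3}$$
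where $s'$ ranges over the children of $s$. For 'lose', the labels are exchanged. We write $H=H_{s_0}$, which is $1/d_{s_0}$ in their notation. They prove that $H=T^*$ on trees.

*Example 3.1.* Let $V=\max\{\min(\mu_1,\mu_2),\min(\mu_2,\mu_3),\min(\mu_1,\mu_3)\}$, with all means equal to $p>\theta$. Then $H=2/d(p,\theta)$. The minimal refutations are the three pairs of leaves, so $(\frac12,\frac12,\frac12)$ is an optimal plan and $T^*=1.5/d(p,\theta)$. Each sample supports two moves at once.

**Theorem 3.2.** Let $G$ have multiplicity at most $r$, and let $\mathrm{LP}(c)<\infty$.

(a) A plan of cost at most $H$ can be found in polynomial time, and $H\le r\,\mathrm{LP}(c)$.

(b) If the depth is at most two, a plan of cost at most $(1+\log r)\mathrm{LP}(c)$ can be found in polynomial time.

(c) For every integer $m\ge1$, a plan of cost at most $(2\lceil n/m\rceil+1)\mathrm{LP}(c)$ can be found in time $2^{O(m)}$ times a polynomial.

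See Appendix A for the proof.

## 4 Plan-and-Verify Algorithms

A *$\rho$-planner* returns a plan of cost at most $\rho\,\mathrm{LP}(c)$ whenever $\mathrm{LP}(c)$ is finite. Finiteness is easy to check: it holds exactly when the leaves of infinite cost do not form a refutation. Algorithm 1 converts a planner into a sampling algorithm, following the explore-then-verify scheme of Karnin (2016). It does not need a unique optimal allocation.

**Algorithm 1.** For $j=j_0,j_0+1,\dots$, where $j_0\ge1$, set
$$\gamma_j=2^{-4j},\qquad t_j=\lceil\gamma_j^{-2}\log(4n2^{10j})\rceil,\qquad L_j=\log(2^j/\delta),$$
and run the following phase.

1. Draw $t_j$ fresh samples from every leaf. Let $\hat\mu$ be their means and $a$ the answer for $\hat\mu$.
2. Set $\nu_\ell=\hat\mu_\ell-2\gamma_j$ if $a=$ 'win' and $\nu_\ell=\hat\mu_\ell+2\gamma_j$ otherwise, clipped to $[0,1]$. Ask the planner for a plan $x$ for $a$ with costs $c_\ell=1/d^a(\nu_\ell)$. If $\mathrm{LP}(c)=\infty$ or $c\cdot x>2^j$, end the phase.
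3. From every leaf with $x_\ell>0$, draw $t_j+\lceil c_\ell x_\ell L_j\rceil$ fresh samples. The leaf *passes* if their mean is at least $\nu_\ell$ (at most $\nu_\ell$ when $a=$ 'lose'). If all these leaves pass, return $a$.

**Theorem 4.1.** For every $\varepsilon>0$ there is $j_0$ such that Algorithm 1 with a $\rho$-planner is $\delta$-correct and satisfies
$$\mathbb E_\mu[\tau]\le(1+\varepsilon)\rho\,T^*(\mu)\log(1/\delta)+\mathrm{poly}(n,\rho,1/\Delta).$$
It is efficient if the planner runs in polynomial time.

Theorem 3.2, with $m=\lceil\log_2(n+1)\rceil$ in part (c), now gives the upper bounds.

**Corollary 4.2.** We have $\rho^*(\mathcal G_{r,\infty})\le r$ and $\rho^*(\mathcal G_{r,2})\le1+\log r$. On all game graphs, an efficient algorithm attains ratio $O(n/\log n)$, and an algorithm that solves (2) exactly attains ratio $1+\varepsilon$.

Our main lower bounds use *flat* instances $\mu=p\mathbf 1$ with $p\in(\theta,1)$. For $p$ near $\theta$, unlimited computation also removes the remainder on these instances.

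**Proposition 4.3.** For every $\varepsilon>0$ and every $p>\theta$ sufficiently close to $\theta$, some $\delta$-correct algorithm satisfies
$$\mathbb E_{p\mathbf 1}[\tau]\le(1+\varepsilon)T^*(p\mathbf 1)\log(1/\delta)$$
for all $G$ and all $\delta\le1/4$.

Appendix B proves Theorem 4.1 and Proposition 4.3.

## 5 Analysis

### 5.1 Complexity Assumptions

**Assumption 5.1.** $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Assumption 5.2.** For some $\xi>0$, no bounded-error randomized algorithm decides 3-colorability of $N$-vertex graphs in time $O(2^{\xi N})$.

Assumption 5.2 follows from the randomized Exponential Time Hypothesis (Impagliazzo et al., 2001). Some assumption is necessary. If $\mathrm P=\mathrm{NP}$, then (2) has a polynomial-time separation oracle, and ratio $1+\varepsilon$ is attained efficiently.

A *schedule* is a polynomial-time computable choice of $\delta=\delta_G\in(0,1/4]$ for each graph $G$. Examples are $\delta_G=0.01$ and $\delta_G=2^{-|G|^{100}}$. In Sections 5.2 and 5.3, we fix an arbitrary efficient $\delta$-correct algorithm, a schedule, and a rational $p\in(\theta,1)$.

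### 5.2 Lower Bound for Bounded Multiplicity

Call $G$ *$Q$-spread* if some random refutation of 'win' contains each leaf with probability at most $1/Q$. Correctness forces many samples on a spread graph. An algorithm that stops early therefore reveals that its graph is not spread.

**Lemma 5.3.** Let $\varepsilon\in(0,1)$. There is a randomized test with input $G$ and $Q\in[1,n]$ which, with probability at least $0.9$,

- accepts if $G$ is $Q$-spread;
- rejects if $\mathbb E_{p\mathbf 1}[\tau]<(1-\varepsilon)Q\,\mathrm{kl}(\delta)/d(p,\theta)$.

Its running time is polynomial in the length of $(G,Q,\delta)$.

This lemma is proved in Appendix C. In Appendix D, we construct graphs for which it is NP-hard to distinguish being spread from having $T^*$ close to $H/r$. This gives the main theorem.

**Theorem 5.4.** Under Assumption 5.1, for every $r\ge2$ and $\varepsilon\in(0,1)$, there are infinitely many $G\in\mathcal G_{r,4}$ on which $\mu=p\mathbf 1$ satisfies
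$$\mathbb E_\mu[\tau]\ge(1-\varepsilon)H\,\mathrm{kl}(\delta)\qquad\text{and}\qquad H\ge(1-\varepsilon)\,r\,T^*(\mu).$$

On these graphs the algorithm pays the full tree complexity $H$, although transpositions reduce $T^*$ by almost the largest possible factor. For example, take $\delta=0.01$, $\varepsilon$ small and $p$ near $\theta$. The algorithm then uses at least $0.97r$ times as many samples as the one in Proposition 4.3.

**Corollary 5.5.** Under Assumption 5.1, $\rho^*(\mathcal G_{r,D})=r$ for all $r\ge2$ and $4\le D\le\infty$.

*Proof.* Corollary 4.2 gives the upper bound. Given an efficient algorithm with ratio $\rho$ and remainder $P$, take $\delta_G=2^{-|G|^\alpha}$ for an integer $\alpha>\deg P+1$. On flat instances, $\Delta=p-\theta$ and $T^*\ge1/d(p,\theta)$. Thus, as $|G|\to\infty$, we have $P=o(T^*\log(1/\delta))$ and $\mathrm{kl}(\delta)\sim\log(1/\delta)$. Theorem 5.4 gives $\rho\ge(1-\varepsilon)^2r$ for every $\varepsilon$. ∎

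### 5.3 Lower Bound for Unrestricted Multiplicity

By (1), uniform sampling proportions lose at most a factor $n$. In the worst case, efficient algorithms improve on this only by a logarithm.

**Theorem 5.6.** Under Assumption 5.2, there are a constant $C$ and infinitely many game graphs of depth six with $|G|\le n^C$ on which $\mu=p\mathbf 1$ satisfies
$$T^*(\mu)\le\frac2{d(p,\theta)}\qquad\text{and}\qquad\mathbb E_\mu[\tau]\ge\frac{n}{C\log n}\cdot\frac{\mathrm{kl}(\delta)}{d(p,\theta)}.$$
The constant $C$ depends on the algorithm and the schedule.

Appendix E contains the proof. The argument of Corollary 5.5 then shows that no efficient algorithm has ratio $o(n/\log n)$, which matches Corollary 4.2.

### 5.4 Depth Two

The next lemma shows that a sampling algorithm with a small ratio can be used as an approximation algorithm, whatever its design.

**Lemma 5.7.** Suppose that an efficient $\delta$-correct algorithm has constant ratio $\rho$ on $\mathcal G$. Then, on $\mathcal G$, the minimum size of a refutation of 'win' can be estimated within any constant factor greater than $\rho$ in randomized polynomial time.

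**Theorem 5.8.** Under Assumption 5.1,
$$\log r-O(\log\log r)\le\rho^*(\mathcal G_{r,2})\le1+\log r.$$

Both statements are proved in Appendix F. We do not determine the exact ratio at depth three.

## 6 Good Action Identification Problem

Suppose that the root is a MAX node and that, when the answer is 'win', the player must name a child of value at least $\theta$. Let $V(\mu)>\theta$, and let $T^*_s$ be the characteristic time of the subgraph below $s$. The lower bound of Degenne and Koolen (2019) is
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\ge T^{\rm GAI}(\mu):=\min\{T^*_s(\mu):s\text{ is a child of }s_0,\ V_s(\mu)>\theta\}.$$
On trees, $T^{\rm GAI}=T^*$ (Nameki et al., 2026). The following theorem uses no complexity assumption.

**Theorem 6.1.** Over all such instances of multiplicity at most $r$, the supremum of $T^{\rm GAI}/T^*$ is $r$.

It is proved at the end of Appendix D. The computational lower bounds also apply to identification. Placing a new MAX root with a single move above $s_0$ turns the decision problem into an identification problem of the same multiplicity.

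## References

- M. Alekhnovich, S. Buss, S. Moran, T. Pitassi (2001). Minimum propositional proof length is NP-hard to linearly approximate. *J. Symb. Log.* 66.
- N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire (2025). On the hardness of bandit learning. arXiv:2506.14746.
- N. Cesa-Bianchi, G. Lugosi (2006). *Prediction, Learning, and Games.* Cambridge University Press.
- E. Chlamtáč, Y. Makarychev, A. Vakilian (2023). Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. arXiv:2302.00213.
- V. Chvátal (1979). A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4.
- R. Degenne, W. Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS.*
- R. Degenne, W. Koolen, P. Ménard (2019). Non-asymptotic pure exploration by solving games. *NeurIPS.*
- I. Dinur, S. Safra (2004). On the hardness of approximating label-cover. *Inf. Process. Lett.* 89.
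- U. Feige (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.
- U. Feige, M. Halldórsson, G. Kortsarz, A. Srinivasan (2002). Approximating the domatic number. *SIAM J. Comput.* 32.
- A. Garivier, E. Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT.*
- V. Guruswami, B. Lin, X. Ren, X. Zheng (2026). On the approximability of parameterized Minimum Monotone Satisfying Assignment. arXiv:2607.06852.
- R. Huang, M. Ajallooeian, C. Szepesvári, M. Müller (2017). Structured best arm identification with fixed confidence. *ALT.*
- R. Impagliazzo, R. Paturi, F. Zane (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
- M. Jourdan, M. Mutný, J. Kirschner, A. Krause (2021). Efficient pure exploration for combinatorial bandits with semi-bandit feedback. arXiv:2101.08534.
- Z. Karnin (2016). Verification based solution for structured MAB problems. *NeurIPS.*
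- E. Kaufmann, W. Koolen (2017). Monte-Carlo tree search by best arm identification. *NeurIPS.*
- E. Leurent, O.-A. Maillard (2020). Monte-Carlo graph search: the value of merging similar states. *ACML.*
- Y. Li, T. Nguyen, K.-S. Jun (2026). ε-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324.
- D. Marx (2013). Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.* 79.
- S. Nameki, A. Nakamura, J. Komiyama, K. Tabata (2026). An efficient algorithm for thresholding Monte Carlo tree search. arXiv:2601.22600.
- E. Petrank (1994). The hardness of approximation: gap location. *Comput. Complex.* 4.
- R. Raz (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.
- K. Teraoka, K. Hatano, E. Takimoto (2014). Efficient sampling method for Monte Carlo tree search problem. *IEICE Trans. Inf. Syst.* E97-D.
- L. Trevisan (2001). Non-approximability results for optimization problems on bounded degree instances. *STOC.*
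- R.-C. Tzeng, P.-A. Wang, A. Proutiere, C.-J. Lu (2023). Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. *NeurIPS.*
- C. Umans (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS.*

## A Proof of Theorem 3.2 (Calculation of Plans)

By symmetry, assume $a=$ 'win'.

**(a)** Follow a minimizing child in (3) at each MAX node, and all children at each MIN node. The leaves reached form a set $C$ with $c(C)\le H$. Playing these choices against the MIN choices of any refutation leads to a leaf common to both sets. Hence the indicator of $C$ is a plan.

Now let $x$ be any plan. Define $Z_s$ as $x_s$ at leaves, the sum over children at MAX nodes, and the minimum over children at MIN nodes. Define $W_s$ as $c_sx_s$ at leaves and the sum over children at all internal nodes. Then $W_s\ge H_sZ_s$ by induction, because $\sum_{s'}H_{s'}Z_{s'}$ is at least both
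$$\Big(\min_{s'}H_{s'}\Big)\sum_{s'}Z_{s'}\qquad\text{and}\qquad\Big(\sum_{s'}H_{s'}\Big)\min_{s'}Z_{s'}.$$
The number $Z_{s_0}$ is the sum of $x$ over some refutation, possibly with repetitions, so $Z_{s_0}\ge1$. The sum $W_{s_0}$ counts each leaf at most $r$ times. Therefore $H\le W_{s_0}\le r\,c\cdot x$.

**(b)** Merge adjacent nodes with the same label. Then $V$ is either $\min_i\max_{\ell\in C_i}\mu_\ell$ or $\max_i\min_{\ell\in C_i}\mu_\ell$, and each leaf lies in at most $r$ sets $C_i$. In the first case, every minimal refutation is one of the $C_i$, so (2) has polynomial size.

In the second case, the refutations are the sets that meet every $C_i$, and $H=\min_ic(C_i)$. The vector $y_\ell=\min\{1,c_\ell/H\}$ satisfies $y(C_i)\ge1$ for all $i$. Weighted set cover with sets of size at most $r$ has integrality gap at most $1+\log r$ (Chvátal, 1979). Taking an optimal plan $x$ as the weights, we obtain a refutation $B$ with
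$$1\le x(B)\le(1+\log r)\,x\cdot y\le(1+\log r)\,\mathrm{LP}(c)/H.$$
The plan from (a) therefore suffices.

**(c)** Let $c^*$ be the least number such that $C=\{\ell:c_\ell\le c^*\}$ meets every refutation. This condition says that the complement of $C$ is not a refutation, so $c^*$ is finite and easy to compute. By minimality, $\{\ell:c_\ell\ge c^*\}$ is a refutation. Hence $\mathrm{LP}(c)\ge c^*$.

Call a leaf *cheap* if $c_\ell\le c^*/n$ and *expensive* if $c_\ell>nc^*$. An optimal plan $x^*$ vanishes on expensive leaves. Otherwise we could remove the mass of such a leaf and add that amount to every leaf of $C$, capping at $1$, at lower cost.

Divide the remaining leaves into $\lceil2\log_2n\rceil$ classes, within each of which costs differ by a factor of at most two. Split the classes into groups $\Gamma_i$ of size at most $g=\lceil n/m\rceil$, using at most $m+\lceil2\log_2n\rceil$ groups. Call a set $J$ of groups *refuting* if its union, together with the expensive leaves, is a refutation. By enumerating all $J$, we can solve
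$$\min\Big\{\sum_ic(\Gamma_i)y_i:\ y\ge0,\ y(J)\ge1\text{ for all refuting }J\Big\}$$
in the stated time. The choice $y_i=x^*(\Gamma_i)$ is feasible, so the optimum is at most $2g\,\mathrm{LP}(c)$.

Given an optimal $y$, set $x_\ell=\min\{1,y_i\}$ on $\Gamma_i$, $x_\ell=1$ on cheap leaves, and $x_\ell=0$ on expensive leaves. Either a refutation contains a cheap leaf, or the groups that it meets form a refuting set. Thus $x$ is a plan. Its cost is at most $2g\,\mathrm{LP}(c)+c^*\le(2g+1)\mathrm{LP}(c)$. ∎

## B Proofs for the Upper Bounds

### B.1 Proof of Theorem 4.1

*Correctness.* Suppose that phase $j$ enters Step 3 with $a=$ 'win' while the truth is 'lose'. Then $B=\{\ell:\mu_\ell<\theta\}$ refutes 'win'. A leaf $\ell\in B$ with $x_\ell>0$ has finite cost, so $\nu_\ell>\theta$. By the Chernoff bound, it passes with probability at most
$$\exp(-c_\ell x_\ell L_j\,d(\nu_\ell,\theta))=e^{-x_\ell L_j}.$$
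All such leaves pass with probability at most $e^{-x(B)L_j}\le2^{-j}\delta$. The other error is symmetric. Summing over $j$ bounds the error probability by $\delta$. Termination follows from the bound on $\mathbb E[\tau]$ below.

*Properties of $F$.* Assume by symmetry that the truth is 'win', and write $F=F^{\rm win}$. The function $u\log u$ is $\frac12$-Hölder on $[0,1]$, and hence so is $d^{\rm win}$. By (1), there is $\kappa=\kappa(\theta)$ such that
$$|F(u)-F(v)|\le\kappa\|u-v\|_\infty^{1/2}\qquad\text{and}\qquad F\le\kappa.$$
Every refutation of 'win' contains a leaf with mean at least $V(\mu)$. Uniform weights and Pinsker's inequality therefore give $F(\mu)\ge2\Delta^2/n$.

*Good phases.* Call phase $j$ *good* if all of its at most $2n$ sample means are within $\gamma_j$ of the true means. By Hoeffding's inequality, a phase that is reached fails to be good with probability at most $2^{-10j}$. In a good phase, $\|\nu-\mu\|_\infty\le3\gamma_j$, so
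$$|F(\nu)-F(\mu)|\le2\kappa4^{-j}.\tag{4}$$

Suppose that a good phase enters Step 3. Then $a=$ 'win', since otherwise the leaves with $\mu_\ell\ge\theta$ would all have infinite cost, and they refute 'lose'. Also $F(\nu)=1/\mathrm{LP}(c)\ge2^{-j}$. By (4), $F(\mu)\le(1+2\kappa2^{-j})F(\nu)$, and hence
$$c\cdot x\le\rho(1+2\kappa2^{-j_0})T^*(\mu).$$
Every tested leaf passes, because $\nu_\ell\le\mu_\ell-\gamma_j$. So at most one good phase enters Step 3.

Let $j_1$ be the least $j\ge j_0$ with $\gamma_j<\Delta$, $2\kappa4^{-j}\le\Delta^2/n$ and $2^j\ge\rho n/\Delta^2$. Then $2^{j_1}=O(\rho n/\Delta^2)$. In a good phase $j\ge j_1$, we have $a=$ 'win' and $F(\nu)\ge\Delta^2/n$. The phase therefore enters Step 3 and stops the algorithm. Consequently, a phase $j>j_1$ is reached with probability at most $2^{-10(j-1)}$.

*Counting samples.* Let $X_j=c\cdot x\le2^j$ if phase $j$ enters Step 3, and $X_j=0$ otherwise. Phase $j$ uses at most
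$$n(2t_j+1)+j2^j+X_j\log(1/\delta)$$
samples. The first two terms are $O(nj2^{8j}\log 2n)$, so their expected total is $\mathrm{poly}(n,\rho,1/\Delta)$. Since $T^*\ge1/\kappa$,
$$\mathbb E\sum_jX_j\le\rho(1+2\kappa2^{-j_0})T^*+\sum_{j\ge j_0}2^{-9j}\le\rho(1+3\kappa2^{-j_0})T^*.$$
It remains to choose $j_0$ large.

To implement the algorithm, round costs and logarithms up to rationals within a factor $1+\varepsilon'$. This preserves correctness and multiplies the ratio by at most $(1+\varepsilon')^2$. Phase $j$ draws at least $2^j$ samples and makes one planner call, on numbers of $O(j+\log n)$ bits. Efficiency follows. ∎

### B.2 Proof of Proposition 4.3

Let $x$ be an optimal plan for $p\mathbf 1$, and put $X=\sum_\ell x_\ell=T^*d(p,\theta)\ge1$. Let $h=\sqrt{\log(p/\theta)}$, fix a small $\eta>0$, and set $L=\log\frac1{(1-\eta)\delta}$.

A *trial* picks leaf $\ell$ with probability $x_\ell/X$ and draws fresh samples from it until their log-likelihood ratio of $p$ against $\theta$ reaches $h$. Our test returns 'win' after completing $\lceil XL/(1-e^{-h})\rceil$ trials.

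If the truth is 'lose', a trial picks a leaf of mean below $\theta$ with probability at least $1/X$. On that leaf the likelihood ratio is a nonnegative supermartingale, so the trial completes with probability at most $e^{-h}$. Each trial thus completes with probability at most $1-(1-e^{-h})/X$, and the test errs with probability at most $e^{-L}$.

Under $p\mathbf 1$, the increments have mean $d(p,\theta)$ and are at most $h^2$. By Wald's identity, a trial has expected length at most $(h+h^2)/d(p,\theta)$. Since $1-e^{-h}\ge h/(1+h)$, the expected length of the test is at most
$$\big((1+h)^2L+h+h^2\big)T^*.$$

To ensure termination on all instances, also run Algorithm 1 at confidence $\eta\delta$, giving it one sample after every $\lceil1/\eta\rceil$ samples of the test. Return the first answer produced. The total error probability is at most $\delta$, and the length grows by a factor of at most $1+\eta$. As $\log(1/\delta)>1$, small $\eta$ and $h$ give the claim. ∎

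## C Proof of Lemma 5.3 (From Sample Counts to Tests)

We first adapt the usual change of measure to truncated runs, since only these can be simulated in bounded time.

**Lemma C.1.** Let $\mu\in(\theta,1)^n$ and $\delta,\eta\le1/4$. Cut off a $\delta$-correct algorithm after $M$ rounds, and let $N_\ell$ count its samples of leaf $\ell$. If $\mathbb P_\mu(\tau>M)\le\eta$, then every refutation $B$ of 'win' satisfies
$$\sum_{\ell\in B}\mathbb E_\mu[N_\ell]\,d(\mu_\ell,\theta)\ge(1-4\eta)\,\mathrm{kl}(\delta).$$

*Proof.* Let $\lambda$ equal $\theta'\in(0,\theta)$ on $B$ and $\mu$ elsewhere. Its answer is 'lose'. The event that the algorithm returns 'win' within $M$ rounds has probability at least $1-\delta-\eta$ under $\mu$ and at most $\delta$ under $\lambda$. The chain rule and data processing give
$$\sum_{\ell\in B}\mathbb E_\mu[N_\ell]\,d(\mu_\ell,\theta')\ge d(1-\delta-\eta,\delta).$$
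By convexity of $d(\cdot,\delta)$, the right side is at least
$$\mathrm{kl}(\delta)-2\eta\log\frac{1-\delta}\delta=\Big(1-\frac{2\eta}{1-2\delta}\Big)\mathrm{kl}(\delta)\ge(1-4\eta)\,\mathrm{kl}(\delta).$$
Let $\theta'$ increase to $\theta$. ∎

*Proof of Lemma 5.3.* Put $U=Q\,\mathrm{kl}(\delta)/d(p,\theta)$ and $\eta=\varepsilon/8$. Choose an integer $M$ between $U/\eta$ and $U/\eta+2$.

Suppose that $G$ is $Q$-spread. If $\mathbb P_{p\mathbf 1}(\tau>M)>\eta$, then $\mathbb E[\min\{\tau,M\}]\ge U$. Otherwise, averaging Lemma C.1 over the random refutation gives
$$\frac{d(p,\theta)}Q\,\mathbb E[\min\{\tau,M\}]\ge(1-4\eta)\,\mathrm{kl}(\delta).$$
In both cases, $\mathbb E[\min\{\tau,M\}]\ge(1-\varepsilon/2)U$.

The test simulates truncated runs, answering every query with a Bernoulli$(p)$ reward. Since $U$ is bounded below by a positive constant, $M/U$ is bounded. By Hoeffding's inequality, a constant number of runs estimates $\mathbb E[\min\{\tau,M\}]$ within $\varepsilon U/8$ with probability at least $0.95$. The test accepts if the estimate exceeds $(1-3\varepsilon/4)U$. The remaining slack covers finite-precision arithmetic and sampling. The running time is polynomial because $M$ is polynomial and the algorithm is efficient. ∎

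## D Proofs of Theorems 5.4 and 6.1 (Bounded Multiplicity)

We use two published results.

**Gap coloring** (Petrank, 1994). For some $\zeta>0$, it is NP-hard to distinguish 3-colorable graphs from *$\zeta$-far* graphs. A graph is $\zeta$-far if every 3-coloring leaves at least a fraction $\zeta$ of its edges monochromatic.

**Parallel repetition** (Raz, 1998). If a two-player one-round game has value at most $v<1$, its $u$-fold parallel repetition has value at most $\beta^u$. Here $\beta<1$ depends only on $v$ and the numbers of possible replies.

We apply the second result to the following game on an undirected graph $\Phi$ without isolated vertices. The referee picks a uniformly random edge with a uniformly random orientation. One player sees the unoriented edge and gives its ends two different colors. The other sees only the first end and colors it. They win if they agree on that end.

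A strategy of the second player is a coloring of $\Phi$. On each of its monochromatic edges, the players lose for at least one orientation. So if $\Phi$ is $\zeta$-far, the game has value at most $1-\zeta/2$, and its $u$-fold repetition has value at most $\beta^u$ with $\beta=\beta(\zeta)<1$. Fix $u$ such that $r^2\beta^u\le\varepsilon$.

### D.1 Construction

There are $r$ players. A *coordinate* is a triple $(i,i',t)$ with $1\le i<i'\le r$ and $1\le t\le u$.

A *deal* $e$ assigns an oriented edge of $\Phi$ to each coordinate. Let $\Omega$ be the set of deals. In coordinate $(i,i',t)$, player $i$ sees the unoriented edge, player $i'$ sees its first end, and the other players see nothing. The *question* $q_i(e)$ is everything that player $i$ sees.

A *coloring* $\sigma$ of a deal gives two different colors to the ends of the edge in each coordinate. No consistency between coordinates is required. Every deal thus has
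$$Q=6^{u\binom r2}$$
colorings. The *reply* $\sigma|_i$ lists, coordinate by coordinate, the colors of the vertices that player $i$ sees. The set of possible replies depends only on the question.

The game graph $G_\Phi$ has the following nodes.

- The root is a MAX node.
- Its children are MIN nodes $(i,q)$, one for each player $i$ and each question $q$ to that player.
- The children of $(i,q)$ are MAX nodes $(i,q,y)$, one for each reply $y$.
- The children of $(i,q,y)$ are MIN nodes $(i,q,y,e)$, one for each deal $e$ with $q_i(e)=q$.
- The children of $(i,q,y,e)$ are the leaves $(e,\sigma)$ with $\sigma|_i=y$.

The leaf $(e,\sigma)$ is reached by exactly one path for each player, so $G_\Phi\in\mathcal G_{r,4}$. There are $n=Q|\Omega|$ leaves. Since $r$ and $u$ are constants, the construction takes polynomial time.

Reading the graph from the root gives a description of its refutations.

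$(\ast)$ A set $B$ refutes 'win' if and only if there are maps $A_1,\dots,A_r$ from questions to replies such that, for every $i$ and $e$, the set $B$ contains a leaf $(e,\sigma)$ with $\sigma|_i=A_i(q_i(e))$.

**Lemma D.1.** At $\mu=p\mathbf 1$, the root and all its children have $H_s=Q/d(p,\theta)$.

*Proof.* Every question to player $i$ has the same number $R_i$ of replies. By color symmetry, each reply extends to $Q/R_i$ colorings of each deal with that question. So $H_s=Q/(R_i\,d(p,\theta))$ at the nodes $(i,q,y,e)$ and $(i,q,y)$. Summing over $y$ gives the value at $(i,q)$, and the root takes the minimum of these equal values. ∎

**Lemma D.2.** If $\Phi$ is 3-colorable, then $G_\Phi$ is $Q$-spread.

*Proof.* Fix a proper coloring $\chi$. For each coordinate $\iota$, draw an independent uniform permutation $\pi_\iota$ of the three colors. For every deal $e$, let $\sigma_e$ color the edge in coordinate $\iota$ by $\pi_\iota\circ\chi$.

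For fixed permutations, $\sigma_e|_i$ depends only on $q_i(e)$. By $(\ast)$, the set $B=\{(e,\sigma_e):e\in\Omega\}$ is a refutation. For fixed $e$, the coloring $\sigma_e$ is uniform among the $Q$ possibilities. Each leaf therefore lies in $B$ with probability $1/Q$. ∎

**Lemma D.3.** If $\Phi$ is $\zeta$-far, then $H\ge(1-\varepsilon)rT^*$ at $\mu=p\mathbf 1$.

*Proof.* Let $B$ be a refutation, with maps $A_i$ as in $(\ast)$. Suppose that one leaf $(e,\sigma)$ meets the requirement in $(\ast)$ for two players $i<i'$. Then their replies agree in all $u$ coordinates $(i,i',t)$.

Once the deal is fixed outside these coordinates, $A_i$ and $A_{i'}$ induce strategies for the $u$-fold repeated game. Hence this agreement occurs for at most a fraction $\beta^u$ of the deals. By a union bound over pairs of players, at least a fraction $1-\varepsilon$ of the deals each contribute at least $r$ distinct leaves to $B$.

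Thus every refutation has at least $(1-\varepsilon)r|\Omega|$ leaves. The constant plan $x_\ell=1/\min_B|B|$ gives
$$T^*\le\frac{Q|\Omega|}{(1-\varepsilon)r|\Omega|\,d(p,\theta)}=\frac H{(1-\varepsilon)r}.\qquad∎$$

### D.2 Proof of Theorem 5.4

Suppose that $\mathbb E_{p\mathbf 1}[\tau]<(1-\varepsilon)H\,\mathrm{kl}(\delta)$ on $G_\Phi$ for every sufficiently large $\zeta$-far graph $\Phi$. Apply the test of Lemma 5.3 to $(G_\Phi,Q)$. By Lemma D.2, it accepts 3-colorable graphs. By Lemma D.1 and our supposition, it rejects all sufficiently large $\zeta$-far graphs. Each outcome has probability at least $0.9$, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

Under Assumption 5.1, the first inequality of the theorem therefore holds for arbitrarily large $\zeta$-far graphs. Lemma D.3 gives the second inequality for the same graphs. ∎

### D.3 Proof of Theorem 6.1

By Theorem 3.2(a), $T^{\rm GAI}\le\min_sH_s=H\le rT^*$, where $s$ ranges over the children of the root. Equality holds for $r=1$.

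For $r\ge2$, apply the construction to $\Phi=K_4$, which is $\frac16$-far. The subgraph below each child $(i,q)$ is a tree, so $T_s^*=H_s$ at these children. Lemmas D.1 and D.3 give $T^{\rm GAI}=H\ge(1-\varepsilon)rT^*$, and $\varepsilon$ is arbitrary. ∎

## E Proof of Theorem 5.6 (Unrestricted Multiplicity)

Fix an integer $k\ge2$, to be chosen last. Let $\Phi$ be an undirected graph on $N$ vertices, with $N$ large. Split its vertices into $k$ blocks whose sizes differ by at most one.

A *piece* is a block together with a 3-coloring of it. Number the pieces $1,\dots,K$, where $3^{N/k}\le K\le k3^{\lceil N/k\rceil}$. Two pieces of different blocks are *compatible* if together they properly color the subgraph induced by those blocks. Thus $\Phi$ is 3-colorable exactly when there are $k$ pairwise compatible pieces.

Set
$$n=\lceil K^{1/(6k+4)}\rceil,\qquad b=\lceil\log_2K\rceil+2.$$
Then $b\le(6k+4)\log_2n+3$, and $kb\le n$ for large $N$. The leaves are the elements of $\mathbb Z_n$. For each piece $v$, let $S_v$ be the set formed by $b$ independent uniform draws from $\mathbb Z_n$.

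Let $\mathcal P$ be the set of the first $n^3$ primes, all of which are at most $n^6$. For $q\in\mathcal P$, $h\in\mathbb Z_q^k$ and $i<i'$, let $E(q,h,i,i')$ consist of the compatible pairs $(v,v')$ from blocks $i,i'$ with $v\equiv h_i$ and $v'\equiv h_{i'}\pmod q$. Call $h$ *admissible* for $q$ if these sets are nonempty for all $i<i'$.

The residues of the pieces of a proper coloring form an admissible vector. So if some prime has no admissible vector, we reject $\Phi$ at once. Otherwise, let $G$ be the depth-six game graph given by the formula
$$V(\mu)=\min_{z\in\mathbb Z_n}\ \max_{q\in\mathcal P}\ \min_{h\text{ admissible for }q}\ \max_{i<i'}\ \min_{(v,v')\in E(q,h,i,i')}\ \max_{\ell\in(S_v\cup S_{v'})+z}\mu_\ell.\tag{5}$$
Its size is $O_k(n^{6k+4}K^2b)=O_k(K^4)$, which is polynomial in $n$ for fixed $k$.

**Lemma E.1.** If $\Phi$ is 3-colorable, then $G$ is $n/(kb)$-spread.

*Proof.* Let $v_1,\dots,v_k$ be the pieces of a proper coloring. For each $z$, the set $B_z=\bigcup_iS_{v_i}+z$ is a refutation. To see this, choose at the three minima in (5) the shift $z$, the residues of the $v_i$, and the pair $(v_i,v_{i'})$. For uniform $z$, each leaf lies in $B_z$ with probability at most $kb/n$. ∎

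**Lemma E.2.** If $\Phi$ is not 3-colorable, then with probability at least $1-2^{-n}$, every refutation of 'win' has more than $n/2$ leaves.

*Proof.* Fix a set of at most $n/2$ leaves and $n$ distinct pieces. The set contains $S_v$ for all these pieces with probability at most $2^{-bn}\le(4K)^{-n}$. There are at most $2^nK^n$ such choices. Hence, with probability at least $1-2^{-n}$, every set of at most $n/2$ leaves contains $S_v$ for fewer than $n$ pieces $v$.

On this event, suppose that a refutation $B$ has at most $n/2$ leaves. Let $z$ be its choice at the outer minimum of (5), and put $W=\{v:S_v\subseteq B-z\}$. Then $|W|<n$. The product of the positive differences between elements of $W$ is less than $K^{n^2}$, so it has fewer than $n^2b\le n^3$ prime factors. For some $q\in\mathcal P$, the elements of $W$ therefore have distinct residues modulo $q$.

Since $B$ is a refutation, there is an $h$ such that every $E(q,h,i,i')$ contains a pair of pieces from $W$. At most one piece in $W$ has residue $h_i$, so all these pairs use the same piece for block $i$. We obtain $k$ pairwise compatible pieces, a contradiction. ∎

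*Proof of Theorem 5.6.* Construct $G$ and run the test of Lemma 5.3 with $Q=n/(kb)$ and $\varepsilon=1/2$. This takes time
$$O_k(K^\alpha)=O_k(3^{\alpha N/k}),$$
where $\alpha$ depends on the algorithm and the schedule but not on $k$. Choose $k$ such that $3^{\alpha/k}<2^\xi$. By Lemma E.1, the procedure accepts 3-colorable graphs with probability at least $0.9$.

Suppose that, for every sufficiently large non-3-colorable $\Phi$ and every outcome $G$ satisfying the conclusion of Lemma E.2,
$$\mathbb E_{p\mathbf 1}[\tau]<\frac n{2kb}\cdot\frac{\mathrm{kl}(\delta)}{d(p,\theta)}.\tag{6}$$
The procedure would reject these $\Phi$ with probability at least $0.9(1-2^{-n})>2/3$, contradicting Assumption 5.2.

So (6) fails on arbitrarily large graphs $G$ in which every refutation has more than $n/2$ leaves. On these graphs, the plan $x_\ell=2/n$ gives $T^*\le2/d(p,\theta)$. The theorem follows because $b=O_k(\log n)$. ∎

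## F Proofs for Depth Two

*Proof of Lemma 5.7.* Let $B$ be a smallest refutation of 'win', and put $Z=|B|\le n$. Fix a small $\eta>0$. Let $p=(1+\theta)/2$, $c_0=1/d(p,\theta)$ and $\Lambda=nc_0/\eta$.

Given a probability vector $w$ on the leaves, use binary search to find rational means $\mu_\ell\in(\theta,p]$ whose costs $c_\ell=1/d(\mu_\ell,\theta)$ satisfy
$$\Lambda(w_\ell+\eta/n)\le c_\ell\le\Lambda(w_\ell+2\eta/n).$$
Since $d(u,\theta)\le(u-\theta)^2/(\theta(1-\theta))$, we have $1/\Delta\le\mathrm{poly}(n)$. The plan $x_\ell=1/Z$ gives $T^*(\mu)\le(1+2\eta)\Lambda/Z$.

We can therefore choose $\delta$, independently of $w$ and $Z$, such that $L=\log(1/\delta)$ is polynomial in $|G|$ and
$$\mathbb E_\mu[\tau]\le\rho(1+3\eta)\Lambda L/Z,\qquad\mathrm{kl}(\delta)\ge(1-\eta)L.$$

Simulate one run, cut off after $M=\lceil2\rho\Lambda L/\eta\rceil$ rounds. By Markov's inequality, $\mathbb P_\mu(\tau>M)\le\eta$. Define gains $g_\ell=N_\ell/(c_\ell L)$. They lie in $[0,W]$, where $W=M/(c_0L)$ is polynomial. The bound $c_\ell\ge\Lambda w_\ell$ and Lemma C.1 give, respectively,
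$$\mathbb E[w\cdot g]\le\frac{\rho(1+3\eta)}Z,\qquad\mathbb E[g(B)]\ge1-5\eta.\tag{7}$$

Repeat this $R$ times, choosing $w^1,\dots,w^R$ by exponential weights on the observed gains. For every gain sequence, the average regret is at most $W\sqrt{(\log n)/(2R)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). A polynomial $R$ makes this at most $\eta/n$. Let $\bar g$ be the average gain vector and $Y=R^{-1}\sum_tw^t\cdot g^t$. Then
$$Y\ge\max_\ell\bar g_\ell-\frac\eta n\ge\frac{\bar g(B)-\eta}Z.$$
Inequalities (7) hold for each run conditionally on the earlier runs, so
$$\frac{1-6\eta}Z\le\mathbb E[Y]\le\frac{\rho(1+3\eta)}Z.$$
Since $Y\in[0,W]$, polynomially many independent copies estimate $\mathbb E[Y]$ within $\eta/n$ with high probability. This determines $Z$ within a factor $\rho(1+O(\eta))$. ∎

*Proof of Theorem 5.8.* The upper bound is in Corollary 4.2. For the lower bound, we use the theorem of Trevisan (2001): for set cover with sets of size at most $r$, approximating the optimum value within $\log r-O(\log\log r)$ is NP-hard.

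Given such an instance, create a leaf for each set. For each element, create a MIN node whose children are the sets containing it, and place a MAX root above these nodes. The resulting graph lies in $\mathcal G_{r,2}$, and its refutations of 'win' are exactly the covers. Lemma 5.7 and Assumption 5.1 give the lower bound. ∎
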